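\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\pr}{\mathbb P}
\newcommand{\var}{\operatorname{var}}
\newcommand{\asym}{\alpha_{\mathrm{SYM}}}

\begin{document}

\title{A Short Proof of the MIDDLE-HEAVY Bound for Random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chatterjee's MIDDLE-HEAVY rule builds a $k$-SAT formula by keeping one of $\ell$ random clauses at each step. For fixed $k\ge4$ and $\ell\ge2$, his theorem states that the formula is satisfiable with high probability below an explicit density $\asym(k,\ell)$. The least $\ell\ge2$ with $\asym(k,\ell)>2^k\ln2$ is $5$ for $k=4$, is $4$ for $k=5$, and is $3$ for $k\ge6$. We give a short, self-contained proof. After the usual projection to $2$-SAT, we leave a variable of degree at least three in a minimal unsatisfiable subformula twice, each time walking until a variable repeats. One union bound excludes such a pair of walks. The proof needs no implication digraph, no criterion for $2$-satisfiability, no branching process and no change of random model.

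\hfill MSC: 05C80, 68W20
\end{abstract}

\maketitle

\section{Introduction and results}

\subsection{Background and motivation}
A formula made of $m$ independent uniformly random $k$-clauses on $n$ variables has $2^n(1-2^{-k})^m$ solutions in expectation. At any fixed density $m/n$ above $2^k\ln2$ it is therefore unsatisfiable with high probability (w.h.p.). Bohman and Frieze \cite{BF}, answering a question of Achlioptas, showed that a choice between two random edges can postpone the giant component of a random graph. Sinclair and Vilenchik \cite{SV}, Perkins \cite{Per}, and Dani, D\'iaz, Hayes and Moore \cite{DDHM} showed that a choice of clauses can likewise postpone unsatisfiability. Perkins asked whether a rule that is symmetric with respect to assignments can do so. Chatterjee \cite{Cha} analysed a rule that is invariant under negating all literals, and his main theorem is the subject of this note.

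\subsection{Achlioptas processes for random $k$-SAT}
Fix $k\ge4$ and $\ell\ge2$. At step $i$, we see $\ell$ independent candidates, each uniform among the $2^k\binom nk$ clauses on $k$ distinct variables. A rule keeps one of them, $C_i$, and we write $F_m=C_1\wedge\dots\wedge C_m$. Let $X(C)$ be the number of positive literals of a clause $C$. For a rule under which the $C_i$ are identically distributed, put
\begin{equation}\label{eq:Q}
p_0=\pr[X(C_1)=0],\quad p_1=\pr[X(C_1)=1],\quad p_2=\pr[X(C_1)\ge2],\quad Q=p_1+2\sqrt{p_0p_2}.
\end{equation}

\subsection{Main results}
\begin{definition}[MIDDLE-HEAVY rule \cite{Cha}]
Keep the first candidate with $2\le X\le k-2$. If there is none, keep the first with $X\in\{1,k-1\}$. If there is none of these either, keep the first candidate.
\end{definition}

\begin{theorem}[{\cite[Theorem 1.4]{Cha}}]\label{thm:main}
Fix $k\ge4$ and $\ell\ge2$, use the MIDDLE-HEAVY rule, and let $\asym(k,\ell)=1/Q$.
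\begin{enumerate}
\item[(a)] For every fixed $\varepsilon>0$ and all $m\le(\asym(k,\ell)-\varepsilon)n$, the formula $F_m$ is satisfiable with probability $1-O(1/n)$.
\item[(b)] We have $\asym(k,\ell)>2^k\ln2$ if and only if
\[
\ell\ \ge\ \begin{cases}5,&k=4,\\ 4,&k=5,\\ 3,&k\ge6.\end{cases}
\]
\end{enumerate}
\end{theorem}

For the pairs $(k,\ell)$ in (b), the process is thus satisfiable w.h.p.\ at densities where the uniform model is unsatisfiable w.h.p.

\subsection{Comparison with prior works}
Like \cite{Cha,DDHM}, we use Perkins's projection \cite{Per} to a biased random $2$-SAT formula. The bound $1/Q$ for such formulas is due to Mossel and Sen \cite[Theorem 1(a)]{MS}. Their proof and that of Perkins \cite[Section 5]{Per} are the simplest earlier ones we know. For the present process, they involve four steps.
\begin{enumerate}
\item Pass to a model in which each possible $2$-clause is present independently.
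\item Apply the theorem of Aspvall, Plass and Tarjan \cite{APT}, that the implication digraph of an unsatisfiable formula has a contradictory cycle.
\item Extract from that cycle a \emph{bicycle} in the sense of Chv\'atal and Reed \cite{CR}: a single implication path that meets its own variables at both ends.
\item Count bicycles, by diagonalising a matrix recursion \cite{MS} or by summing over sign changes \cite{Per}.
\end{enumerate}
The proof in \cite{Cha} follows \cite{MS} and adds an analysis of a two-type branching process.

We keep the idea of Chv\'atal and Reed of counting a subformula with more clauses than variables, but we count a different one. It consists of two walks from a common variable, with \emph{no condition on the signs with which they start}. This freedom changes only the constant in the final bound, and it lets us find the subformula greedily, so that steps (2) and (3) are not needed. Step (1) disappears because we sum over the times at which the clauses arrive. Step (4) reduces to one identity, whose weights form the leading eigenvector of the matrix in \cite{MS}.

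The greedy construction starts from two classical facts, each reproved below in two lines. A minimal unsatisfiable formula has no pure literal, and a $2$-SAT formula in which every variable occurs at most twice is satisfiable (a case of a theorem of Tovey \cite{Tov}). The same viewpoint appears in Kim's much finer study, by Poisson cloning, of the pure literal core of uniform random $2$-SAT \cite{Kim}.

\subsection{Organization}
Section~\ref{sec:model} derives the $2$-SAT certificate from two lemmas, which are proved in Section~\ref{sec:lemmas}. Theorem~\ref{thm:main} follows in Section~\ref{sec:main}, and Section~\ref{sec:disc} lists two questions. None of the proofs relies on a cited result.

\section{Semi-random model and certificate}\label{sec:model}

Write $\var(a)$ for the variable of a literal $a$. The two literals of a $2$-clause always have different variables, and the \emph{type} of the clause is its number of positive literals. A formula is a list of clauses, and entries at different positions count as different clauses.

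In this section and the next, $(p_0,p_1,p_2)$ is any fixed probability vector with $0<p_0\le p_2$, and
\[
Q=p_1+2\sqrt{p_0p_2},\qquad \kappa=\sqrt{p_2/p_0}\ \ge1 .
\]
Let $D$ be a random $2$-clause that has type $j$ with probability $p_j$ and is uniform given its type. A given clause of type $0$, $1$ or $2$ then equals $D$ with probability
\begin{equation}\label{eq:law}
\frac{2p_0}{n(n-1)},\qquad \frac{p_1}{n(n-1)},\qquad \frac{2p_2}{n(n-1)},
\end{equation}
respectively.

\begin{proposition}\label{prop:cert}
Fix $0<\alpha<1/Q$, and let $D_1,\dots,D_m$ be independent copies of $D$, where $m\le\alpha n$. Then $D_1\wedge\dots\wedge D_m$ is satisfiable with probability $1-O(1/n)$.
\end{proposition}

\begin{definition}[Fork]
A \emph{walk} of length $t\ge1$ is a sequence of literals $a_0,\dots,a_t$ in which consecutive literals have different variables. Its clauses are $\neg a_{j-1}\vee a_j$ for $1\le j\le t$. A \emph{fork} is a pair of walks $a_0,\dots,a_s$ and $b_0,\dots,b_t$ such that $\var(a_0)=\var(b_0)$ and
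\[
\var(a_s),\ \var(b_t)\ \in\ \{\var(a_0),\dots,\var(a_{s-1}),\var(b_0),\dots,\var(b_{t-1})\}.
\]
A formula \emph{contains} the fork if these $s+t$ clauses occur in it at distinct positions.
\end{definition}

\begin{lemma}\label{lem:fork}
Every unsatisfiable $2$-SAT formula contains a fork.
\end{lemma}

\begin{lemma}\label{lem:signs}
Fix variables $y_0,\dots,y_t$, consecutive ones being different. Summing over the $2^{t+1}$ walks with $\var(a_j)=y_j$ for all $j$, we have
\[
\sum_{a_0,\dots,a_t}\ \prod_{j=1}^t\pr[D=\neg a_{j-1}\vee a_j]\ \le\ (1+\kappa)\Bigl(\frac{Q}{n(n-1)}\Bigr)^{t}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
We take a union bound over forks with $r=s+t$ clauses. There are at most $r$ choices of $(s,t)$. There are $n$ choices for the common first variable, $(n-1)^{r-2}$ for the inner variables of the two walks, and at most $r^2$ for the two last variables, since these are repeats. The positions of the clauses can be chosen in at most $m^r$ ways.

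The positions are distinct, so the probability that they hold the prescribed clauses is a product. Lemma~\ref{lem:signs}, applied to each walk, sums this product over the signs. By Lemma~\ref{lem:fork}, the formula is unsatisfiable with probability at most
\[
\sum_{r\ge2}r^3\,n(n-1)^{r-2}\,m^r\,(1+\kappa)^2\Bigl(\frac{Q}{n(n-1)}\Bigr)^{r}
\ \le\ \frac{(1+\kappa)^2\,n}{(n-1)^2}\sum_{r\ge2}r^3(\alpha Q)^r\ =\ O(1/n).\qedhere
\]
\end{proof}

\section{Proof of Lemmas~\ref{lem:fork} and \ref{lem:signs}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:fork}]
Work in a minimal unsatisfiable subformula $G$.

\emph{If a literal $a$ occurs in $G$, then so does $\neg a$.} Otherwise we could satisfy the clauses not containing $a$, by minimality, and then set $a$ true.

\emph{Some variable $x$ lies in at least three clauses of $G$.} Otherwise each variable of $G$ lies in exactly two, so the clauses, viewed as edges between variables, form disjoint cycles (possibly of length two). We could then orient the cycles and let each variable satisfy its outgoing clause.

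Mark $x$, choose a clause involving $x$, and write it as $\neg a_0\vee a_1$ with $\var(a_0)=x$. On arriving at a literal $a_j$ whose variable is unmarked, mark that variable and continue along a clause $\neg a_j\vee a_{j+1}$. Such a clause exists because $a_j$ occurs in $G$. It is unused, because the only used clause involving $\var(a_j)$ is the one by which we arrived, and that one contains $a_j$. Stop on arriving at a marked variable.

This walk uses at most two clauses involving $x$, namely its first and its last. So we can leave $x$ again by an unused clause and repeat the procedure, keeping all marks. The two walks form a fork, and no clause has been used twice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $w(a)=1$ for positive literals and $w(a)=\kappa$ for negative ones. For every literal $a$ and every variable $y\ne\var(a)$,
\begin{equation}\label{eq:step}
\sum_{b\in\{y,\neg y\}}\pr[D=\neg a\vee b]\,w(b)=\frac{Q}{n(n-1)}\,w(a).
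\end{equation}
Indeed, by \eqref{eq:law} this reads $p_1+2p_0\kappa=Q$ if $a$ is positive, and $2p_2+p_1\kappa=Q\kappa$ if $a$ is negative. Multiply each term of the sum in the lemma by $w(a_t)\ge1$, and use \eqref{eq:step} to sum out $a_t,\dots,a_1$ in turn. The remaining sum of $w(a_0)$ is $1+\kappa$.
\end{proof}

\section{Proof of the main result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The clauses $C_i$ are i.i.d. Their law is unchanged by permuting the variables or by negating all literals. Put $\sigma=2^{1-k}\le1/8$ and $\beta=(k+1)\sigma\le5/8$. The kept clause has $X\in\{0,k\}$ exactly when all the candidates do, which has probability $\sigma^\ell$. Likewise it has $X\in\{0,1,k-1,k\}$ with probability $\beta^\ell$. The symmetry between $X$ and $k-X$ gives
\begin{equation}\label{eq:freq}
p_0=\tfrac12\sigma^\ell,\qquad p_0+p_1=\tfrac12\beta^\ell,\qquad p_2=1-\tfrac12\beta^\ell .
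\end{equation}
In particular $0<p_0\le p_2$.

Independently for each $i$, let $D_i$ be a uniformly random two-literal subclause of $C_i$ of type $\min\{X(C_i),2\}$. The $D_i$ are i.i.d.\ and have type $j$ with probability $p_j$. By the symmetry of the variables, they are uniform given their type. An assignment satisfying every $D_i$ satisfies $F_m$, so Proposition~\ref{prop:cert} proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We must decide when $2^kQ<1/\ln2=1.4426\ldots$. Write $Q=(p_0+p_1)+2\theta\sqrt{p_0}$, where $\theta=\sqrt{p_2}-\frac12\sqrt{p_0}$. By \eqref{eq:freq} we have $p_0\le1/128$ and $p_2\ge103/128$, so $0.85<\theta<1$. Moreover,
\[
2^kQ=A+\theta B,\qquad\text{where}\quad A=(k+1)\beta^{\ell-1},\quad B=\sqrt{8\sigma^{\ell-2}} .
\]
Both $A$ and $B$ decrease in $\ell$. For $\ell=3$ they equal $(k+1)^34^{1-k}$ and $2^{2-k/2}$, which decrease in $k\ge4$. For $\ell=2$ and every $k$ we have $2^kQ>0.85\sqrt8>2$. Hence the following five cases settle all the others.
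\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|l}
(k,\ell)&A&B&\text{bound on }2^kQ\\ \hline
(4,4)&625/512&1/\sqrt8&A+0.85B>1.52\\
(5,3)&27/32&1/\sqrt2&A+0.85B>1.444\\ \hline
(4,5)&3125/4096&1/8&A+B<1\\
(5,4)&81/256&1/\sqrt{32}&A+B<1\\
(6,3)&343/1024&1/2&A+B<1
\end{array}
\]
This proves (b).
\end{proof}

\begin{remark}
The certificate also covers the hybrid rule of \cite{Cha}. That rule keeps the first candidate with $2\le X\le k-2$, and failing that maximises or minimises $X$, according to one coin tossed at the start. Negating all literals exchanges the two versions, so it suffices to treat the maximising one. There $p_0=2^{-k\ell}$ and $p_0+p_1=(\beta/2)^\ell$. For $k\ge4$ and $\ell\ge3$ this gives $2^kQ\le(k+1)^34^{-k}+2^{1-k/2}<1$. By the same projection, the hybrid formula is then satisfiable w.h.p.\ at density $2^k$.
\end{remark}

\section{Discussion and open problems}\label{sec:disc}

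Unsatisfiability entered the proof only through the absence of pure literals and the presence of a variable of degree at least three. This loses nothing for the projected formula, because Mossel and Sen \cite{MS} showed that $1/Q$ is the exact threshold of the biased $2$-SAT model. Any improvement must therefore change the projection or use the discarded literals.

\subsection*{(i)} The values of $\ell$ in Theorem~\ref{thm:main}(b) are minimal for the bound $\asym$. The theorem does not say that fewer choices fail. For which $k$ does MIDDLE-HEAVY raise the threshold with $\ell=2$?

\subsection*{(ii)} Is there an equally simple obstruction that uses three or more literals of each clause and certifies a density above $1/Q$?

\begin{thebibliography}{99}

\bibitem{APT} B.~Aspvall, M.~F.~Plass and R.~E.~Tarjan, A linear-time algorithm for testing the truth of certain quantified Boolean formulas, \emph{Inform. Process. Lett.} 8 (1979), 121--123.

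\bibitem{BF} T.~Bohman and A.~Frieze, Avoiding a giant component, \emph{Random Structures Algorithms} 19 (2001), 75--85.

\bibitem{Cha} A.~Chatterjee, Symmetric rule-based Achlioptas processes for random $k$-SAT, arXiv:2510.07870 (2025).

\bibitem{CR} V.~Chv\'atal and B.~Reed, Mick gets some (the odds are on his side), \emph{Proc. 33rd FOCS} (1992), 620--627.

\bibitem{DDHM} V.~Dani, J.~D\'iaz, T.~Hayes and C.~Moore, The power of choice for random satisfiability, \emph{Proc. APPROX-RANDOM} (2013), 484--496.

\bibitem{Kim} J.~H.~Kim, Finding cores of random 2-SAT formulae via Poisson cloning, arXiv:0808.1599 (2008).

\bibitem{MS} E.~Mossel and A.~Sen, Branching process approach for 2-SAT thresholds, \emph{J. Appl. Probab.} 47 (2010), 796--810; arXiv:0803.3285.

\bibitem{Per} W.~Perkins, Random $k$-SAT and the power of two choices, arXiv:1209.5313 (2012).

\bibitem{SV} A.~Sinclair and D.~Vilenchik, Delaying satisfiability for random 2SAT, \emph{Proc. APPROX-RANDOM} (2010), 710--723.

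\bibitem{Tov} C.~A.~Tovey, A simplified NP-complete satisfiability problem, \emph{Discrete Appl. Math.} 8 (1984), 85--89.

\end{thebibliography}

\end{document}
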